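# Column Subset Selection for Arbitrary Matrices with Selectively Sampled Data and a Few Checksums

Claude

*Autonomous unpublished manuscript*

## Abstract

We study column subset selection when only a small part of the input matrix can be read. Known relative-error algorithms based on entry sampling assume incoherence or other structure, because one hidden entry defeats every sampling scheme. We determine how much aggregate information makes all such assumptions unnecessary.

For every real $n\times n$ matrix, three Gaussian matrix–vector products, taken before any entry is read, and $\widetilde O(nk)$ actively sampled entries suffice to select $\widetilde O(k/\epsilon)$ columns whose span contains a $(1+\epsilon)$-optimal rank-$k$ approximation. The products can also be replaced by $\widetilde O(k/\epsilon)$ scalar linear measurements of the whole matrix.

We prove nearly matching lower bounds for constant-factor reconstruction. With $o(k)$ scalar measurements, $\Omega(n^2)$ entries remain necessary. The number of entries needed is about $n\min(n,k^2)$ with one product and about $nk$ with two. The main technical contribution is an analysis of iterative norm sampling in which a constant number of measurements per column is reused in every round.

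## 1 Introduction

Given $M\in\mathbb R^{n_1\times n_2}$ and a rank $k$, *column subset selection* asks for a small set $C$ of columns that explains $M$ about as well as its best rank-$k$ approximation $M_k$. Let $\Delta=\|M-M_k\|_F^2$, and let $P_C$ be the orthogonal projector onto the span of the selected columns. We aim for the relative error guarantee

$$\|M-P_CM\|_F^2\le\|M-P_CM_k\|_F^2\le(1+\epsilon)\Delta, \tag{1}$$

in which the first inequality always holds. With full access to $M$, this can be achieved with $O(k/\epsilon)$ columns (Boutsidis et al., 2014).

Wang and Singh (2018) gave the first guarantees for coherent matrices observed only through actively chosen entries. They assume that the column space is incoherent, and their $(1+\epsilon)$ bound also requires Gaussian noise. They justify making an assumption by a simple example: if $M$ has one nonzero entry, finding it takes $\Omega(n_1n_2)$ queries.

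That example disappears once we know one random weighted sum of each column. We call a linear measurement of $M$ a *checksum*, and ask how many checksums make *every* matrix tractable. The natural approach is iterative norm sampling (Deshpande and Vempala, 2006) with residual norms estimated from the checksums. With only a few checksums per column, it meets three difficulties.

- **Reuse of randomness.** Each residual depends on earlier choices, and hence on the checksums used to measure it. Wang and Singh face the same problem with their fixed set of observed entries. They take a union bound over column subsets, and ask in their Section 7.4 whether the resulting extra factor $k$ can be avoided. With constantly many checksums, that union bound loses a factor $n^{\Theta(k)}$ in accuracy.
- **Unreliable estimates.** Even a fresh sketch of constant size underestimates a norm by a large factor with constant probability. Important columns will be missed in a typical round.
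- **Unavailable residuals.** The checksums of the residual involve $P_CM$, which cannot be computed from a few entries.

### 1.1 Assumptions

We assume nothing about $M$. An algorithm may query entries adaptively, and it receives checksums in one of two forms:

- $h$ *scalar checksums* $\langle A_1,M\rangle,\dots,\langle A_h,M\rangle$;
- $p$ *products* $M^\top g_1,\dots,M^\top g_p$, which give $p$ checksums per column.

Our algorithms draw the $A_i$ or $g_i$ in advance, independently of $M$. Our lower bounds allow them to be arbitrary and adaptive. Arithmetic is exact.

Checksums are an additional form of access and cannot be simulated by a few entry queries. They are available when $M$ has a fast multiplication routine. They can also be accumulated as the data are stored, since three products are maintained in constant time per entry update.

### 1.2 Our contributions

1. **Sketched norm sampling** achieves (1) from $\widetilde O(k/\epsilon)$ scalar checksums and $\widetilde O(nk)$ entries. The aggregate information it needs depends only polylogarithmically on the dimensions.
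2. **Recycled norm sampling** achieves (1) from three products and $\widetilde O(nk)$ entries. It also works with one or two products.
3. **Lower bounds** show that both algorithms are nearly optimal. In particular, the exponent of $k$ in the entry complexity is 2 for one product and 1 for two or more.

The closest earlier result, by Shi and Woodruff (2019), uses polylogarithmically many *adaptively chosen* products.

### 1.3 Notations

Let $n=\max(n_1,n_2)$, $1\le k<\min(n_1,n_2)$ and $0<\epsilon\le1$. We write $A^{(j)}$ for a column and $A_{(i)}$ for a row of $A$, and put $x_j=M^{(j)}$. The notation $\widetilde O$ hides powers of $\log(n/\epsilon)$.

The matrices $U$ and $V$ hold the top $k$ left and right singular vectors of $M$, and $M_\perp=M-M_k$. Since $M_\perp V=0$, the residual $R=(I-P_C)M$ satisfies

$$\|M-P_CM_k\|_F^2=\Delta+\|RV\|_F^2,\qquad \|R(I-VV^\top)\|_F^2\le\Delta. \tag{2}$$

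So (1) says that $\|RV\|_F^2\le\epsilon\Delta$, and it remains true when columns are added to $C$.

Following Wang and Singh, we distinguish *selection*, which outputs column indices, from *reconstruction*, which outputs an approximation of $M$.

### 1.4 Outline of the paper

Section 2 collects background. Section 3 states the algorithms and their guarantees, and Section 4 proves them. Section 5 reviews related work, and Section 6 discusses lower bounds and running time. The appendices contain a search for the noise scale and the lower bound proofs.

## 2 Preliminaries

### 2.1 Ridge leverage scores

For $\lambda>0$ define

$$\tau_j^\lambda(A)=A^{(j)\top}(AA^\top+\lambda I)^{-1}A^{(j)}=1-\lambda\big[(A^\top A+\lambda I)^{-1}\big]_{jj}\in[0,1],$$

$$\phi_\lambda(A)=\sum_j\tau_j^\lambda(A)=\sum_i\frac{\sigma_i(A)^2}{\sigma_i(A)^2+\lambda}.$$

The second formula for $\tau_j^\lambda$ gives $\tau_j^\lambda(QA)\le\tau_j^\lambda(A)$ for every orthogonal projector $Q$. The function $x/(x+\lambda)$ is increasing, concave, subadditive and $1/\lambda$-Lipschitz on $[0,\infty)$. In particular, $\phi_\lambda(A)$ is a concave function of $AA^\top$.

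### 2.2 Matrix sampling schemes

In *Poisson sampling with rates* $\pi_j\ge0$, we draw independent $N_j\sim\mathrm{Poisson}(\pi_j)$ and select the columns with $N_j>0$. For every nonnegative function $f$,

$$\pi_j\,\mathbb Ef(N)=\mathbb E\big[N_jf(N-e_j)\big]. \tag{3}$$

Let $\mathcal B$ be an index set containing all $j$ with $\pi_j=0$. Let $D$ be diagonal, with $D_{jj}=0$ on $\mathcal B$ and $D_{jj}=N_j/\pi_j$ elsewhere. Splitting into bias and variance gives, for fixed $A$ and $Y$,

$$\mathbb E\|A(I-D)Y\|_F^2=\Big\|\sum_{j\in\mathcal B}A^{(j)}Y_{(j)}\Big\|_F^2+\sum_{j\notin\mathcal B}\frac{\|A^{(j)}\|^2\|Y_{(j)}\|^2}{\pi_j}. \tag{4}$$

We use four known results.

**Fact 1** (Chen and Price, 2019). *Given a $d$-dimensional subspace with orthogonal projector $P$ and an accuracy $\xi\in(0,1]$, one can efficiently draw a linear map $\Pi$ into the subspace that has $O(d/\xi)$ nonzero columns and satisfies $\mathbb E\|\Pi x-Px\|^2\le\xi\|x-Px\|^2$ for every $x$.*

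Thus $\Pi M$ can be computed from $O(d/\xi)$ rows of $M$.

**Fact 2** (CountSketch; Charikar et al., 2002). *There is a random matrix $S$ with $O(b\log(N/\delta))$ rows with the following property. For each $z\in\mathbb R^N$, one can compute from $Sz$ a list of $O(b)$ indices that, with probability at least $1-\delta$, contains every $i$ with $z_i^2>\|z_{-b}\|^2/b$. Here $z_{-b}$ is $z$ without its $b$ largest coordinates in magnitude.*

**Fact 3** (Tropp, 2012). *If $X_i$ are independent positive semidefinite $d\times d$ matrices with $\|X_i\|_2\le1/\rho$ and $\sum_i\mathbb EX_i=I$, then $\sum_iX_i\succeq I/2$ with probability at least $1-de^{-\rho/8}$.*

**Fact 4** (Cortinovis and Kressner, 2024). *Given only a matrix $\widehat V\in\mathbb R^{n_2\times k}$ with orthonormal columns, one can efficiently draw a set $J$ of $k$ indices with $\mathbb E\|M-P_JM\|_F^2\le(k+1)\|M-M\widehat V\widehat V^\top\|_F^2$.*

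## 3 Column subset selection via checksums and active sampling

**Table 1.** Entries needed to reconstruct an arbitrary $n\times n$ matrix with squared error at most $2\Delta$. Here $\eta>0$ is any constant.

| Checksums | Sufficient | Necessary |
|---|---|---|
| none, or $o(k)$ scalars | $n^2$ | $\Omega(n^2)$ |
| $\widetilde O(k)$ scalars | $\widetilde O(nk)$ | $nk-\widetilde O(k)$ |
| one product | $\widetilde O(nk^{2+\eta})$ | $\Omega(n\min(n,k^2))$ |
| two products | $\widetilde O(nk^{1+\eta})$ | $k(n-2)$ |
| three products | $\widetilde O(nk)$ | $k(n-3)$ |

### 3.1 Sketched norm sampling

The first algorithm reserves a small sketch for each round. Its early rounds see only a random fraction of the columns, which removes any dependence on the condition number.

**Algorithm 1.**

1. **Parameters.** Put $\alpha_r=2^{r-1}/n$ for $r\le T$, where $T$ is the least index with $\alpha_T\ge400k$. Put $\alpha_{T+1}=40000k/\epsilon$. For a large constant $c$, let $\ell=\lceil c\log n\rceil$ and $b_r=\lceil c\,\ell\,T(k+\alpha_r)\log(n/\epsilon)\rceil$.
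2. **Checksums.** For each $r\le T+1$, draw independently:
   - standard exponential variables $u_{r,j}$, one per column;
   - a matrix $G_r\in\mathbb R^{n_1\times\ell}$ with $\mathcal N(0,1.5/\ell)$ entries;
   - a matrix $S_r$ from Fact 2, with $b=b_r$ and failure probability $1/(300(T+1))$.

   Record $S_r\mathcal Z_r(M)$, where
   $$\mathcal Z_r(A)=\Big(\mathbf 1\{u_{r,j}\le\alpha_r\}\,u_{r,j}^{-1/2}\,G_r^\top A^{(j)}\Big)_{j\le n_2}\in\mathbb R^{\ell n_2}.$$
3. **Selection.** Start with $C=\emptyset$. For $r=1,\dots,T+1$:
   - Read the columns in $C$. Draw $\Pi$ for their span with $\xi=1$, and read the rows needed to form $\Pi M$.
   - Compute $S_r\mathcal Z_r(M-\Pi M)$ by linearity. Add to $C$ every column whose block contains an index listed by Fact 2.

**Theorem 1.** *For every $M$, Algorithm 1 uses $\widetilde O(k/\epsilon)$ non-adaptive scalar checksums and reads $\widetilde O(nk)$ entries. It outputs $\widetilde O(k/\epsilon)$ column indices that satisfy (1) with probability at least $0.95$.*

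### 3.2 Recycled norm sampling

Now let $G\in\mathbb R^{n_1\times p}$ be standard Gaussian. The only checksums are $y_j=G^\top x_j\in\mathbb R^p$.

The algorithm tries to predict these checksums, and samples a column when every prediction so far has been poor. Predictions are fitted only to the checksums of columns already read. This restriction makes it safe to reuse $G$.

**Algorithm 2.**

1. **Input.** A scale $\theta>0$ and intensities $t_1,\dots,t_{L+1}$, specified in Section 4.3. Set $C=\emptyset$ and $q_{1,j}=\theta$ for all $j$.
2. For $r=1,\dots,L$:
   - **Sample.** Draw independent $N_{r,j}\sim\mathrm{Poisson}(t_rq_{r,j})$. Read the selected columns and add them to $C$.
   - **Fit.** Let $W\in\mathbb R^{n_1\times p}$ minimize
   $$\|W\|_F^2+\sum_{j:N_{r,j}>0}\frac{N_{r,j}}{q_{r,j}}\,\|y_j-W^\top x_j\|^2. \tag{5}$$
   - **Sparsify.** Form $W_0$ by keeping row $i$ of $W$ independently with probability $\min(1,\|W_{(i)}\|^2)$ and dividing it by that probability. Draw $\Pi$ with $\xi=1$ for the span of this round's columns. Put $Z=W_0+\Pi^\top(W-W_0)$.
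   - **Predict.** Read the rows of $M$ on which $Z$ is nonzero. For all $j$, set $c_{r,j}=Z^\top x_j$ and $q_{r+1,j}=\min\big(q_{r,j},\|y_j-c_{r,j}\|^2\big)$.
3. **Output.** Add to $C$ a Poisson sample with rates $t_{L+1}q_{L+1,j}$, without reading it.

The right scale is $\theta\approx\Delta$. Appendix A removes the need to know it, using the same checksums.

**Theorem 2.** *Fix an integer $p\ge1$ and a real $a\ge1$ with $a>2/p$. For every $M$, there is an algorithm, independent of $M$, that uses $p$ non-adaptive Gaussian products and reads $\widetilde O(nk^a)$ entries. It outputs $\widetilde O((k/\epsilon)^a)$ column indices that satisfy (1) with probability at least $0.95$. The hidden constants and exponents depend only on $p$ and $a$.*

For $p=3$ one may take $a=1$. For $p=2$ any $a>1$ is allowed, and for $p=1$ any $a>2$.

### 3.3 Reconstruction and smaller column subsets

**Corollary 1.** *Let $s$ be the bound on the subset size in Theorem 1 or 2. With no further checksums, each of the following holds with probability at least $0.9$.*

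1. *From $\widetilde O(ns/\epsilon)$ entries one obtains $\widehat M$, with columns in the span of $C$, such that $\|M-\widehat M\|_F^2\le(1+\epsilon)\Delta$.*
2. *From $\widetilde O(ns/\epsilon^2)$ entries one obtains such an $\widehat M$ of rank at most $k$.*
3. *From the same entries one can select $O(k/\epsilon)$ columns with squared selection error at most $(1+\epsilon)\Delta$. One can also draw exactly $k$ columns whose squared selection error, averaged over this last draw, is at most $(1+\epsilon)(k+1)\Delta$.*

The factor $k+1$ is optimal even with full access (Deshpande et al., 2006). The corresponding factor of Wang and Singh is $2.5^k(k+1)!$.

## 4 Proofs

Throughout, $R_r=(I-P_C)M$ denotes the residual after round $r$, and $R_0=M$.

### 4.1 A leave-one-out bound

Both proofs use the following lemma. The weights $q_j$ are arbitrary and need not approximate any norm.

**Lemma 1.** *Fix $q_j\ge0$, $t>0$ and $G$. Take a Poisson sample with rates $tq_j$. Let $d_j$ be the distance from $x_j$ to its span, and let $W$ minimize the corresponding objective (5). Put $\mathcal L=\|U^\top G\|_F^2+t\|G^\top M_\perp\|_F^2$. Then $\mathbb E\|W\|_F^2\le\mathcal L$ and*

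$$t\,\mathbb E\sum_j\min(q_j,d_j^2)\le2(k+t\Delta),$$

$$t\,\mathbb E\sum_j\min\big(q_j,\|y_j-W^\top x_j\|^2\big)\le2(k+t\Delta)+4\mathcal L.$$

*Proof.* Discard the indices with $q_j=0$. Put $\tilde x_j=x_j/\sqrt{q_j}$, and let $B$ have columns $\sqrt{N_j}\,\tilde x_j$. Define

$$h_j=\tilde x_j^\top(I+BB^\top)^{-1}\tilde x_j,\qquad \zeta_j=\|y_j-W^\top x_j\|^2/q_j.$$

We have $\sum_jN_jh_j=\phi_1(B)\le k+\|(I-UU^\top)B\|_F^2$, whose expectation is at most $k+t\Delta$. Comparing $W$ with $UU^\top G$ in (5) gives
$$\mathbb E\Big[\|W\|_F^2+\sum_jN_j\zeta_j\Big]\le\mathcal L.$$

Now remove one copy of a sampled index $j$. By the Sherman–Morrison formula, $h_j$ becomes $h_j/(1-h_j)$ and $\zeta_j$ becomes $\zeta_j/(1-h_j)^2$. For any sample we have $d_j^2/q_j\le h_j$, since $(I+BB^\top)^{-1}$ dominates the projector onto the orthogonal complement of the range of $B$.

Considering separately $h_j\le1/2$ and $h_j>1/2$ gives

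$$\min\Big(1,\frac{h_j}{1-h_j}\Big)\le2h_j,\qquad \min\Big(1,\frac{\zeta_j}{(1-h_j)^2}\Big)\le2h_j+4\zeta_j.$$

Apply (3) with $f=\min(1,d_j^2/q_j)$ and with $f=\min(1,\zeta_j)$, and sum over $j$. ∎

### 4.2 Proof of Theorem 1

The resource bounds hold because $T=O(\log n)$, $b_r=\widetilde O(k)$ for $r\le T$, and $b_{T+1}=\widetilde O(k/\epsilon)$.

For the analysis only, fix any $\theta>0$ with $\theta\ge400\Delta$. Put $t_r=\alpha_r/\theta$ and $q_{r,j}=\min(\theta,\|R_{r-1}^{(j)}\|^2)$. View $u_{r,j}$ as the first arrival of a unit-rate Poisson process. Then $\{j:u_{r,j}\le t_rq_{r,j}\}$ is a Poisson sample with rates $t_rq_{r,j}$.

Say that round $r$ *succeeds* if it adds this whole sample to $C$. Let $\mathcal S_r$ be the event that rounds $1,\dots,r$ succeed. After a success, $q_{r+1,j}\le\min(q_{r,j},d_j^2)$. Lemma 1 therefore gives

$$\mathbb E\Big[\mathbf 1_{\mathcal S_r}\sum_jq_{r+1,j}\Big]\le2(k/t_r+\Delta). \tag{6}$$

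In particular, $\mathbb E[\mathbf 1_{\mathcal S_{r-1}}t_r\sum_jq_{r,j}]=O(k+\alpha_r)$ for all $r\le T+1$. For $r=1$ this quantity is at most 1.

*All rounds succeed with probability at least $0.99$.* Fix a round, drop its index, and let $\widehat R=M-\Pi M$. Then $\|\widehat R^{(j)}\|\ge\|R_{r-1}^{(j)}\|$ and $\mathbb E_\Pi\|\widehat R^{(j)}\|^2\le2\|R_{r-1}^{(j)}\|^2$. Define

$$\Xi=\sum_j\mathbf 1\{u_j\le\alpha\}\min\big(1,\,2t\|\widehat R^{(j)}\|^2/u_j\big),\qquad w_j=\min\big(\alpha,\,2t\|\widehat R^{(j)}\|^2\big).$$

The density of $u_j$ is at most 1. Given $\widehat R$, the $j$th term of $\Xi$ thus has expectation at most
$$w_j\big(1+\ln(\alpha/w_j)\big)\le w_j\big(1+\ln(\alpha n)\big)+1/n.$$
Since $\mathbb E_\Pi w_j\le4tq_j$, we obtain $\mathbb E[\mathbf 1_{\mathcal S_{r-1}}\Xi]=O((k+\alpha)\log(n/\epsilon))$.

For large $c$, the following hold on $\mathcal S_{r-1}$, outside an event of probability at most $1/(100(T+1))$:

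- $\ell\,\Xi<b$, by Markov's inequality;
- $\|\widehat R^{(j)}\|^2\le\|G_r^\top\widehat R^{(j)}\|^2\le2\|\widehat R^{(j)}\|^2$ for all $j$, by chi-squared concentration;
- the conclusion of Fact 2 for $z=\mathcal Z_r(\widehat R)$.

Call a block of $z$ heavy if its squared norm is at least $1/t$. There are at most $\Xi$ heavy blocks, and the others have total squared norm at most $\Xi/t$. Hence $\|z_{-b}\|^2/b<1/(t\ell)$, so every heavy block contains a listed index. Every column of the Poisson sample has a heavy block, and the round succeeds.

*Accuracy.* For $r=T$, the right side of (6) is at most $\theta/100$. Outside a further event of probability $0.01$, we have $\sum_jq_{T+1,j}<\theta$. This forces $q_{T+1,j}=\|R_T^{(j)}\|^2$ for all $j$.

For the last Poisson sample, (4) now gives $\mathbb E\|R_T(I-D)V\|_F^2\le k/t_{T+1}=\epsilon\theta/40000$. If the last round succeeds, then $\|R_{T+1}V\|_F\le\|R_T(I-D)V\|_F$. Thus $\|R_{T+1}V\|_F^2\le\epsilon\theta/400$ with probability at least $0.97$.

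The algorithm does not depend on $\theta$. Take $\theta=400\Delta$, or let $\theta\downarrow0$ if $\Delta=0$, and apply (2). ∎

### 4.3 Proof of Theorem 2

Fix $\delta\in(0,1)$ and put $\beta=1/a$, so that $\beta\le1$ and $\beta<p/2$. Set

$$L_0=2+\big\lceil\log_2\big(n(8k/\delta)^a\big)\big\rceil,\qquad c_0=\frac1\beta+\frac1{p/2-\beta}.$$

Let $K\ge2$ be the least integer for which $\gamma=K^{-\beta}/6$ and $\rho=8\ln(n/\gamma)$ satisfy

$$\gamma\le\delta/16,\qquad L_0(4\rho/K)^{p/2}\le\gamma. \tag{7}$$

Because $\beta<p/2$, such a $K$ exists and is bounded by a polynomial in $\log n$ and $1/\delta$. Let $L\le L_0$ be the least integer with $K^{L-2}\ge n(8k/\delta)^a$. Algorithm 2 uses

$$t_r=\frac{K^{r-1}}{n\theta}\quad(r\le L),\qquad t_{L+1}=4L^{2/p}\Big(\frac{24c_0}{\epsilon\delta}\Big)^a\,t_L.$$

Note that $t_L\theta\le K^2(8k/\delta)^a$. We write $\lambda_r=1/(4t_r)$ and $\vartheta=\max(\theta,\Delta)$.

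**Proposition 1.**

*(a) If $\theta\ge\Delta$, then in expectation Algorithm 2 reads $nk^a\,\mathrm{poly}(\log n,1/\delta)$ entries and outputs $(k/\epsilon)^a\,\mathrm{poly}(\log n,1/\delta)$ indices.*

*(b) For every $\theta>0$, we have $\|R_{L+1}V\|_F^2\le\epsilon\vartheta/2$ with probability at least $1-2\delta$.*

Appendix A deduces Theorem 2 from this proposition. Step 1 below proves (a). Step 2 shows that the checksums retain enough randomness after any number of rounds. Steps 3 and 4 use this to prove (b).

**STEP 1: The cost.** For every vector $v$, the sparsification satisfies $\mathbb E\|(W_0-W)^\top v\|^2\le\|v\|^2$. Also $(Z-W)^\top x_j=(W_0-W)^\top(I-\Pi)x_j$. Averaging over $W_0$ and $\Pi$ gives $\mathbb E\|(Z-W)^\top x_j\|^2\le2d_j^2$. By concavity of the minimum,

$$\mathbb E_{W_0,\Pi}\,q_{r+1,j}\le2\min\big(q_{r,j},\|y_j-W^\top x_j\|^2\big)+4\min(q_{r,j},d_j^2).$$

Apply Lemma 1 conditionally on $G$ and the earlier rounds. The unconditional mean of $\mathcal L$ is $p(k+t_r\Delta)$, so

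$$\mathbb E\sum_jN_{r+1,j}=t_{r+1}\,\mathbb E\sum_jq_{r+1,j}\le(8p+12)\frac{t_{r+1}}{t_r}(k+t_r\Delta).$$

Round 1 draws at most one column in expectation. Round $r$ reads $O(\sum_jN_{r,j})$ rows for $\Pi$, and in expectation at most $p(k+t_r\Delta)$ rows for $W_0$. Since $t_r\Delta\le t_L\theta$ for $r\le L$, part (a) follows.

**STEP 2: The checksums remain spread out.** Let $\omega$ collect the random seeds of all sparsification steps. Let $\mathcal F_r$ be generated by $\omega$, the counts of rounds $1,\dots,r$, and the checksums of the columns selected in those rounds.

**Lemma 2.** *Let $1\le r\le L$, suppose $\lambda_r\le\theta$, and put $\tau_j=\tau_j^{\lambda_r}(R_r)$. For every $j$ and $z>0$,*

$$\Pr\big[\,t_{r+1}q_{r+1,j}<z\tau_j\mid\mathcal F_r\big]\le L\,(4zt_r/t_{r+1})^{p/2}.$$

*Proof.* Fix $\omega$ and a possible array of counts $(\nu_{l,i})_{l\le r}$. Let $P$ project onto the columns it selects. Write $R=(I-P)M$, $\lambda=\lambda_r$ and $H=(I-P)G$.

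By induction on $l$, all predictions $c_{l,i}$ with $l\le r$ depend on $G$ only through $PG$. Indeed, (5) involves only the checksums of selected columns and earlier predictions. Given $G$ and $\omega$, the array has probability

$$\prod_{l\le r}\prod_i e^{-t_lq_{l,i}}\,\frac{(t_lq_{l,i})^{\nu_{l,i}}}{\nu_{l,i}!}.$$

The powers in this product depend only on $PG$. For the fixed projector $P$, the Gaussian matrices $PG$ and $H$ are independent. By Bayes' rule, the conditional density of $H$ given $\mathcal F_r$, on the space $\{H:PH=0\}$, is proportional to $e^{-\Psi(H)}$, where

$$\Psi(H)=\tfrac12\|H\|_F^2+\sum_{l\le r}t_l\sum_iq_{l,i}(H).$$

Each $q_{l,i}$ is the minimum of the constant $\theta$ and functions $\|H^\top R^{(i)}-b\|^2$ with $b$ fixed. Bound its values at $H\pm D$ using the function that attains the minimum at $H$. This gives

$$q_{l,i}(H+D)+q_{l,i}(H-D)-2q_{l,i}(H)\le2\|D^\top R^{(i)}\|^2.$$

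Since $2\sum_{l\le r}t_l\le4t_r=1/\lambda$, summing yields

$$\Psi(H+D)+\Psi(H-D)-2\Psi(H)\le\operatorname{tr}(D^\top\Omega D),\qquad \Omega=I+RR^\top/\lambda. \tag{8}$$

We may assume $\tau_j>0$. Put $v=R^{(j)\top}\Omega^{-1}R^{(j)}=\lambda\tau_j$ and $w=\Omega^{-1}R^{(j)}/v$. Then $Pw=0$, $w^\top R^{(j)}=1$ and $w^\top\Omega w=1/v$.

Write $H=H_0+wx^\top$ with $x=H^\top R^{(j)}\in\mathbb R^p$, and condition also on $H_0$. Let $f$ be the resulting density of $x$. By (8) with $D=wd^\top$ and the arithmetic–geometric mean inequality,

$$\tfrac12\big(f(x+d)+f(x-d)\big)\ge f(x)\,e^{-\|d\|^2/(2v)}.$$

Integrating over $d\in\mathbb R^p$ gives $f(x)\le(2\pi v)^{-p/2}$.

The checksum $y_j$ differs from $x$ by an $\mathcal F_r$-measurable vector. The unit ball of $\mathbb R^p$ has volume at most $(2\pi)^{p/2}$. So, given $\mathcal F_r$, the probability that $y_j$ lies in a prescribed ball of squared radius $uv$ is at most $u^{p/2}$.

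Take $u=z/(t_{r+1}\lambda)=4zt_r/t_{r+1}$. The claim is trivial if $u\ge1$. Otherwise $uv<\theta$, and $q_{r+1,j}<uv$ requires $y_j$ to lie in one of the $r\le L$ balls centered at $c_{1,j},\dots,c_{r,j}$. A union bound completes the proof. ∎

Reuse may therefore shrink the variance of a residual checksum, but only from the squared residual norm to about $\lambda_r$ times the ridge leverage score. This is still enough to make progress.

**STEP 3: Contraction despite missed columns.** In the next two lemmas, $R$ is a fixed residual of $M$, $\lambda>0$ and $\tau_j=\tau_j^\lambda(R)$. Given a sample, $Q$ projects onto the orthogonal complement of the selected columns of $R$. The new residual is $QR$. We abbreviate $\phi=\phi_\vartheta$.

**Lemma 3.** *Let $\pi$ be a random rate vector, with arbitrarily dependent coordinates, such that $\Pr[\pi_j<\rho\tau_j]\le\gamma$ for all $j$. After Poisson sampling with rates $\pi$,*

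$$\mathbb E\,\phi(QRV)\le3\gamma\,\phi(RV)+2\gamma+k\lambda/\vartheta.$$

*Proof.* Let $\mathcal B=\{j:\pi_j<\rho\tau_j\}$. Couple the counts $N$ with independent counts $N_j^*\sim\mathrm{Poisson}(\rho\tau_j)$ so that $N^*$ is independent of $\pi$ and $N_j\ge N_j^*$ for $j\notin\mathcal B$.

Let $B$ have columns $\sqrt{N_j^*/(\rho\tau_j)}\,R^{(j)}$, taken as zero when $\tau_j=0$. Then $\mathbb EBB^\top=RR^\top$. The columns of $QB$ outside $\mathcal B$ vanish, so

$$\phi(QB)=\sum_{j\in\mathcal B}\tau_j^\vartheta(QB)\le\sum_{j\in\mathcal B}\tau_j^\vartheta(B).$$

Independence of $B$ and $\mathcal B$, followed by concavity, gives

$$\mathbb E\,\phi(QB)\le\gamma\,\mathbb E\phi(B)\le\gamma\,\phi(R)\le\gamma\big(\phi(RV)+1\big). \tag{9}$$

The last step uses (2): the difference $RR^\top-RVV^\top R^\top$ is positive semidefinite with trace at most $\vartheta$.

Apply Fact 3 to $BB^\top+\lambda I$, conjugated by $(RR^\top+\lambda I)^{-1/2}$. Each sampled copy contributes a matrix of norm $1/\rho$. The deterministic term can be cut into pieces of at most that norm, and Poisson counts are total variation limits of binomial counts with the same mean. Thus, with probability at least $1-ne^{-\rho/8}=1-\gamma$,

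$$RVV^\top R^\top\preceq RR^\top\preceq2BB^\top+\lambda I.$$

On this event $\sigma_i(QRV)^2\le2\sigma_i(QB)^2+\lambda$ for $i\le k$. Hence $\phi(QRV)\le2\phi(QB)+k\lambda/\vartheta$. Off the event, $\phi(QRV)\le\phi(RV)$. Combine these bounds with (9). ∎

Put $\Phi_r=\mathbb E\,\phi(R_rV)\le k$ and $\chi_r=n/(4K^{r-1})$, which equals $\lambda_r/\theta$ for $1\le r\le L$. Suppose $1\le r<L$ and $\chi_r\le1$. Lemma 2 with $z=\rho$, together with (7), verifies the hypothesis of Lemma 3 conditionally on $\mathcal F_r$. Therefore

$$\Phi_{r+1}\le\tfrac12K^{-\beta}\Phi_r+2\gamma+k\chi_r.$$

It follows by induction that
$$\Phi_{r+1}\le2k\chi_r^\beta+4\gamma\qquad(0\le r<L).$$
Indeed, this is trivial when $\chi_r\ge1$, which includes $r=0$. Otherwise use $\chi_{r-1}=K\chi_r$ and $\chi_r\le\chi_r^\beta$.

By the choice of $L$ and $\gamma$, we get $\Phi_L\le\delta/2$. So $\phi(R_LV)<1/2$ with probability at least $1-\delta$. By subadditivity and (2), this event implies

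$$\|R_LV\|_F^2\le\vartheta\quad\text{and}\quad\|R_L\|_F^2\le2\vartheta. \tag{10}$$

**STEP 4: From a constant factor to $1+\epsilon$.**

**Lemma 4.** *Fix rates $\pi_j\ge0$ and put $\psi_j=\min(1,\tau_j/\pi_j)$, with $\psi_j=0$ if $\tau_j=0$. After Poisson sampling,*

$$\mathbb E\|QRV\|_F^2\le4\sum_j\psi_j\big(\lambda\|V_{(j)}\|^2+\|R^{(j)}\|^2\big).$$

*Proof.* Split the sample into two independent samples with rates $\pi_j/2$. We apply (4) to each, with $\mathcal B=\{j:\pi_j\le\tau_j\}$.

Let $A$ be the positive semidefinite square root of $R^\top(RR^\top+\lambda I)^{-1}R$. Then $\|A\|_2\le1$ and $\|A^{(j)}\|^2=\tau_j$. Indices with $\tau_j=0$ are zero columns of both $A$ and $R$, so they contribute nothing to (4).

Choose $V'$ to minimize $\|AV'\|_F$ among matrices that differ from $V$ only in rows indexed by the first sample. Then $AV'$ is an orthogonal projection of $AV$, so $\|AV'\|_2\le1$. By (4),

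$$\mathbb E\|AV'\|_F^2\le2\sum_j\psi_j\|V_{(j)}\|^2.$$

The matrix $Y=A^2V'$ satisfies $\|Y\|_2\le1$ and $\|Y_{(j)}\|^2\le\tau_j$. Let $D$ come from the second sample. Conditionally on the first sample, (4) gives

$$\mathbb E\|R(I-D)Y\|_F^2\le2\sum_j\psi_j\|R^{(j)}\|^2.$$

Since $Q$ annihilates the sampled columns of $R$,

$$QRV=QR(V'-DY)=QR(I-A^2)V'+QR(I-D)Y.$$

Finally, $(I-A^2)R^\top R(I-A^2)=\lambda A^2(I-A^2)\preceq\lambda A^2$. The first term on the right thus has squared norm at most $\lambda\|AV'\|_F^2$. The inequality $\|X+X'\|_F^2\le2\|X\|_F^2+2\|X'\|_F^2$ finishes the proof. ∎

Apply this to the last round, with $R=R_L$ and $\lambda=\lambda_L\le\theta/k$. Put $\kappa=(\epsilon\delta/(24c_0))^a$. Lemma 2 with $z=1/x$ gives

$$\mathbb E[\psi_j\mid\mathcal F_L]\le\int_0^1\min\big(1,(\kappa/x)^{p/2}\big)\,dx\le\int_0^\infty x^{\beta-1}\min\big(1,(\kappa/x)^{p/2}\big)\,dx=c_0\kappa^\beta=\frac{\epsilon\delta}{24}.$$

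On the event (10), Lemma 4 yields
$$\mathbb E\big[\|R_{L+1}V\|_F^2\mid\mathcal F_L\big]\le\frac{\epsilon\delta}{6}(k\lambda_L+2\vartheta)\le\frac{\epsilon\delta\vartheta}{2}.$$
Markov's inequality proves Proposition 1(b). ∎

### 4.4 Proof of Corollary 1

Assume (1), read the columns in $C$, and write $P=P_C$. Draw $\Pi$ with accuracy $\xi/100$. With probability at least $0.99$, $\|\Pi M-PM\|_F^2\le2\xi\Delta$.

For part 1, take $\xi=\epsilon$ and $\widehat M=\Pi M$. Pythagoras gives squared error at most $(1+3\epsilon)\Delta$.

For part 2, take $\xi=\epsilon^2$ and let $\widehat M$ be the rank-$k$ truncated SVD of $\Pi M$. Comparing it with $PM_k$ gives
$$\|PM-\widehat M\|_F\le\|PM-PM_k\|_F+2\epsilon\sqrt{2\Delta}.$$
Both $\widehat M$ and $PM_k$ have columns in the range of $P$. Adding the orthogonal component $M-PM$ therefore gives
$$\|M-\widehat M\|_F\le\|M-PM_k\|_F+2\epsilon\sqrt{2\Delta}.$$

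For part 3, let $\widehat V$ be an orthonormal basis of a $k$-dimensional space containing the rows of $\widehat M$. Then $\|M-M\widehat V\widehat V^\top\|_F\le\|M-\widehat M\|_F$. Draw $\Pi'$ for this space with accuracy $\epsilon/100$. The matrix $M\Pi'^\top$ is built from $O(k/\epsilon)$ columns of $M$, and with probability at least $0.99$ its squared error is $(1+O(\epsilon))\Delta$. For exactly $k$ columns, use Fact 4.

In each case, rescale $\epsilon$ by a constant. ∎

## 5 Related work on column subset selection with limited access

### 5.1 Entry queries

Chiu and Demanet (2013), Krishnamurthy and Singh (2014), Wang and Singh (2018), and Cortinovis and Ying (2024) assume incoherence or sparsity conditions. Musco and Woodruff (2017) assume that the matrix is positive semidefinite. These methods need no checksums, but do not apply to arbitrary inputs.

### 5.2 Matrix–vector products and sketches

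Randomized range finders and interpolative decompositions use at least $k$ products (Halko et al., 2011). Shi and Woodruff (2019) observed that recursive leverage score sampling needs only polylogarithmically many, given access to sampled rows. Their test vectors are computed from earlier samples, so the whole matrix is revisited in each round.

Mahabadi et al. (2020) simulate adaptive sampling from a non-adaptive sketch whose size grows linearly with one dimension of the matrix. Algorithm 1 follows that idea, using the precision sampling of Andoni et al. (2011) and the repeated halving of Cohen et al. (2015).

Reusing one sketch during pivoting is established in practice (Duersch and Gu, 2017; Pritchard et al., 2025). We know of no earlier relative-error guarantee from a constant number of products and a subquadratic number of entries.

### 5.3 Sources of the proof techniques

Lemma 1 adapts the leave-one-out argument of Cohen et al. (2015). Column selection by ridge leverage scores is due to Cohen, Musco and Musco (2017), and Lemmas 3 and 4 extend it to rates that can be far too small. The variance calculation (4) is that of Deshpande et al. (2006). Pairing opposite shifts, as in Lemma 2, is a device from statistical mechanics (Pfister, 1981).

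## 6 Discussion

### 6.1 Limitation of fewer checksums

**Theorem 3.** *There is a constant $c>0$ such that the following holds. Suppose a randomized algorithm makes at most $m$ entry queries and, for every $M\in\mathbb R^{n\times n}$, outputs $\widehat M$ with $\|M-\widehat M\|_F^2\le2\Delta$ with probability at least $2/3$. Its checksums may be chosen adaptively.*

1. *With $h$ scalar checksums, $m\ge nk-h$. With $p$ products, $m\ge k(n-p)$.*
2. *With at most $ck$ scalar checksums, $m>n^2/4$.*
3. *With one product, $m\ge c\,n\min(n,k^2)$.*

The proof is in Appendix B. Part 3 has a simple explanation. Among $k$ large hidden spikes, one typically has a checksum $k$ times smaller than its usual size. That spike can hide among about $k^2$ noisy columns.

By Fact 1, a subset of $s$ columns yields a constant-factor reconstruction from $O(ns)$ more entries. The theorem therefore also constrains selection algorithms that output small subsets.

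### 6.2 Time complexity

Apart from obtaining checksums and entries, the algorithms take $n\,\mathrm{poly}(k/\epsilon,\log n)$ operations, with approximations stored in factored form. If one product takes time $T_M$ and one entry takes constant time, a $(1+\epsilon)$-optimal rank-$k$ approximation costs
$$3T_M+n\,\mathrm{poly}(k/\epsilon,\log n).$$
This has the form of the input-sparsity bound of Clarkson and Woodruff (2013), with the number of nonzero entries replaced by the cost of any exact multiplication routine.

### 6.3 Remaining gaps

For one and two products, our upper and lower bounds differ by a factor $k^\eta$, in addition to logarithms. We do not claim that the dependence on $\epsilon$ in Corollary 1 is optimal. The logarithmic factors are large, and we have not analyzed rounding errors.

## Appendix A. Searching for the scale

We complete the proof of Theorem 2.

**A crude estimate.** Let $g$ be the first column of $G$. Starting from $E_0=M$, perform $k+1$ steps of Gaussian elimination. At step $i$:

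- choose $j$ maximizing $|g^\top E_{i-1}^{(j)}|$ and read that column;
- take as pivot $\mu_i$ an entry of $E_{i-1}^{(j)}$ of largest magnitude;
- read the pivot row, which determines the rank-one update from $E_{i-1}$ to the Schur complement $E_i$.

The vector $g^\top E_i$ is computable from the checksums and the rows and columns read. If a pivot is zero, stop and output the columns read. This stage costs $O(nk)$ entries.

Over all possible pivot sequences, at most $n^{2k+2}$ vectors occur as columns of $E_0,\dots,E_k$. Put $\eta_0=n^{-2k-2}/200$. With probability at least $0.99$, every such vector $v$ satisfies $\eta_0\|v\|\le|g^\top v|\le\|v\|/\eta_0$. On this event, with $\Gamma=n/\eta_0^2$,

$$|\mu_i|\ge\|E_{i-1}\|_F/\Gamma\ge\|M-M_{i-1}\|_F/\Gamma\ge\sigma_i(M)/\Gamma.$$

A zero pivot therefore means that the columns read span $M$, and (1) holds.

Otherwise $\Delta>0$. The product $|\mu_1\cdots\mu_{k+1}|$ is the absolute value of a minor of $M$, so it is at most $\sigma_1\cdots\sigma_{k+1}$. It follows that

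$$\sqrt\Delta/\Gamma\le|\mu_{k+1}|\le\Gamma^k\sqrt\Delta.$$

Thus $e^*=\lceil\log_2\Delta\rceil$ lies in a known interval of length $(2k+2)\log_2\Gamma+1$. Let $2^d$ be the least power of two exceeding this length. Then $d=O(\log n)$, and the interval meets at most two blocks of the form $(i2^d,(i+1)2^d]$.

**Binary search.** Set $\delta=1/(100(d+1))$. To *test* an integer $e$, run Algorithm 2 with $\theta=2^e$, the same $G$, and internal randomness reserved for $e$. Abort if the number of entries or of indices would exceed $2/\delta$ times its bound in Proposition 1(a).

Bisect each of the two blocks by testing the midpoint. Keep the lower half if the test completes, and the upper half if it aborts. When one integer remains, test it too. Output the union of the subsets from all completed tests. The resource bounds of Theorem 2 hold by construction.

**Correctness.** Consider the ideal bisection of the block containing $e^*$, which always keeps the half containing $e^*$. It tests at most $d+1$ integers and ends with $e^*$. These integers do not depend on $G$.

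By Proposition 1, Markov's inequality and a union bound, the following hold for all of them with probability at least $1-3\delta(d+1)=0.97$:

- if $e\ge e^*$, the test completes;
- if $e\le e^*$, the run without aborting satisfies (1), since $\vartheta\le2\Delta$.

On this event, the actual search can leave the ideal path only by completing a test with $e<e^*$, and that test satisfies (1). Otherwise the search reaches $e^*$, whose test completes and satisfies (1). In both cases the union satisfies (1). The total failure probability is at most $0.04$. ∎

## Appendix B. Proof of the lower bounds

It suffices to consider deterministic algorithms on random inputs. Each query is determined by earlier answers. The posterior given a transcript is therefore the same as if its list of linear functionals had been fixed in advance.

We also use the following observation:

$(\star)$ If $\Sigma'\succeq\Sigma\succ0$, the density of $\mathcal N(0,\Sigma')$ is everywhere at least $(\det\Sigma/\det\Sigma')^{1/2}$ times that of $\mathcal N(0,\Sigma)$.

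**Part 1.** Let $k$ fixed columns be standard Gaussian and the others zero. Then $\Delta=0$, so recovery must be exact. The algorithm sees at most $m+h$, or $m+pk$, linear functionals of $nk$ Gaussian variables. If this number is below $nk$, the posterior has no atoms and success has probability zero.

**Part 2.** Let $A=40000$ and $N=n^2$. Suppose $h\le k/A$ and $m\le N/4$. If $k<A$, then $h=0$, and a single Gaussian entry in a random position is recovered with probability at most $1/4$. So assume $k\ge A$.

Start with a standard Gaussian noise matrix. Independently, with probability $\alpha=k/(20N)$, add to each entry a *spike* distributed as $\mathcal N(0,\sigma^2)$, where $\sigma^2=AN/k$. By Markov's inequality, with probability at least $0.9$ there are at most $k$ spikes and the noise has squared norm at most $20N$. Then $\Delta\le20N$.

Fix a transcript. After subtracting the queried entries, the checksums are equivalent to $B\,\mathrm{vec}(M)$, where $B$ has at most $h$ orthonormal rows supported on unqueried positions. Since $\sigma^2\|B\|_F^2\le N$, at least $N/2$ unqueried positions $i$ have $\sigma^2\|B^{(i)}\|^2\le4$.

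For any set of spike positions, the covariance of $B\,\mathrm{vec}(M)$ dominates $I$. Adding a spike at one of these positions multiplies its determinant by at most 5. By $(\star)$, the position is spiked with posterior probability at least $\alpha/3$, even given the status of all other positions.

The number of unqueried spikes therefore dominates a binomial variable of mean at least $k/120$. By Chebyshev's inequality, it is at least $k/240$ with probability at least $0.95$.

Condition on the spike positions too. The vectors supported on unqueried spikes and orthogonal to the rows of $B$ form a space of dimension at least $k/240-h\ge k/480$. The projection of $M$ onto this space is still isotropic Gaussian with variance $1+\sigma^2$. With probability at least $0.95$, its squared distance from any prescribed point is at least
$$\sigma^2k/960>40N.$$
The algorithm thus fails with probability at least $0.8$.

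**Part 3.** Let $s=\min(n,\lfloor c_1k^2\rfloor)$ for a small constant $c_1$. If $s<2k$, then $\min(n,k^2)=O(k)$ and part 1 suffices. So assume $s\ge2k$, and suppose $m\le sn/32$.

Fix $\lfloor n/2\rfloor$ disjoint pairs of rows. Fill the first $s$ columns with standard Gaussian noise and the rest with zeros. Independently, with probability $\alpha=k/(20s)$, give each of these $s$ columns a spike. A spike is an $\mathcal N(0,\sigma^2I_2)$ vector on a uniformly random pair, where $\sigma^2=Asn$. As before, $\Delta\le20sn$ with probability at least $0.9$.

Fix a transcript, and let $g$ be its test vector. Every observed number involves a single column, so the columns are independent under the posterior. At least $3s/4$ of the first $s$ columns received at most $n/8$ queries.

Consider such a column. At least $n/4$ of its pairs are untouched. Call a spike on an untouched pair *hidden*. Let $\nu$ be the squared norm of $g$ on the column's unqueried coordinates. By $(\star)$, the likelihood ratio of a spike on an untouched pair $e$ against no spike is at least
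$$\big(1+\sigma^2\|g_e\|^2/\nu\big)^{-1/2}.$$
If $\nu=0$, the ratio is 1. The average of $\|g_e\|^2/\nu$ over untouched pairs is at most $4/n$, so Jensen's inequality gives

$$\Pr[\text{hidden spike}\mid\text{transcript}]\ge\frac{\alpha}{2\sqrt{1+4As}}\,\Pr[\text{no spike}\mid\text{transcript}].$$

With probability at least $0.95$ over the transcript, the posterior expected number of spikes is at most $k$. The no-spike probabilities of the columns under consideration then sum to at least $3s/4-k\ge s/4$. Their hidden-spike probabilities sum to at least
$$\frac{k}{160\sqrt{1+4As}}\ge3,$$
provided $c_1$ is small enough. By independence, a hidden spike exists with conditional probability at least $1-e^{-3}>0.95$.

Condition on all spike positions, and let column $j$ contain a hidden spike. Choose a unit vector $u$ supported on its pair and orthogonal to $g$. Then $u^\top x_j$ is uncorrelated with every observed functional, so it is still distributed as $\mathcal N(0,1+\sigma^2)$. With probability at least $0.95$,

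$$\|M-\widehat M\|_F^2\ge\big(u^\top x_j-u^\top\widehat M^{(j)}\big)^2\ge\sigma^2/400>40sn.$$

The algorithm thus fails with probability at least $0.75$. ∎
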